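\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Exact inversion of Poisson-Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

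\begin{document}

\maketitle

\begin{abstract}
A Laguerre tessellation of $\RR^d$ determines its weighted generators at best up to a group of transformations with $d+2$ parameters. For Poisson-Laguerre tessellations with bounded weights it is known that the true generators can be approximated as the observation window grows. We ask when they can be recovered exactly from a bounded window. For $d\geq 2$, positive weights and cells observed without noise, we prove a dichotomy. Either no rule locates the generator of a single observed cell with positive probability, or there is a rule, depending on the weight distribution, which almost surely makes no error and which recovers from a ball of radius $2r$ the generators of all cells meeting the concentric ball of radius $r$, except with probability exponentially small in $r^d$. Weights are recovered up to a common additive constant. The second case occurs if and only if, in some window, the law of the tessellation is not absolutely continuous with respect to its law under Lebesgue distributed weights. If the weight distribution has a local dimension almost everywhere, this happens precisely when that dimension is less than one on a set of positive mass. For general weights we find the threshold in terms of the dimension of the differences of the weights. It depends on $d$, and at the threshold itself both cases occur.
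\end{abstract}

\section{Introduction}
Laguerre tessellations generalize Voronoi tessellations by attaching a weight to each generator. If the weighted generators form a Poisson process on $\RR^d\times(0,\infty)$ with intensity measure $\nu_d\times\FF$, where $\nu_d$ is Lebesgue measure, one obtains the Poisson-Laguerre tessellation \cite{LZ,GW}. Statistical methods for the weight measure $\FF$, such as those in \cite{JJV25,BGH}, take the generators as input, whereas an observer only sees the cells. Passing from the cells to the generators is called inversion.

Generic Voronoi tessellations can be inverted exactly, see \cite{AB,SFL}. For a Laguerre tessellation one can compute some configuration of generators \cite{Aur,Duan}, but it is not unique. Meyron \cite{Meyron} gave a group $G$ of transformations, with $d+2$ parameters, which preserve all cells. Van der Jagt, Jongbloed and Vittorietti \cite{JJV} proved that for regular configurations in general position in dimension $d\geq2$ there is no further ambiguity in the generators of the non-empty cells. They also proposed a least-squares estimator of the unknown transformation for Poisson-Laguerre tessellations, and proved its consistency in growing windows when the weights are bounded. The related problem of recovering the cells from their volumes and centroids is studied in \cite{BPR}.

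Section 4 of \cite{JJV} starts from the remark that $G$ rules out exact reconstruction from a bounded window. This is true of a rule which has to work for all configurations. In a random model, however, a rule only has to work almost surely, and in the Poisson-Voronoi model such a rule exists. This leads to a question which does not seem to have been considered: \emph{for which $\FF$ does a bounded part of the tessellation reveal the generators exactly?} One might guess that $\FF$ must have an atom, or that it suffices for $\FF$ to be singular. Both guesses are wrong.

Throughout, $d\geq 2$ and the cells are observed without noise. We first consider general Laguerre tessellations. We show that every $\sigma$-compact, $G$-invariant Lebesgue null set of configurations of $m$ generators comes with an inversion rule, which is correct on that set for all weights and almost all locations (Theorem \ref{thm_class}). Thus the Voronoi model can be inverted simply because Voronoi tessellations are negligible among Laguerre tessellations. For Poisson-Laguerre tessellations this gives a dichotomy (Theorem \ref{thm_dichotomy}). If the generator of one observed cell can be located with positive probability, then a large window reveals with high probability all generators in its central part, the weights up to a common additive constant. This happens if and only if the law of the tessellation in some window has a singular part with respect to the model in which $\FF$ is Lebesgue measure.

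We then express the dichotomy in terms of $\FF$. Let $\gamma(\FF)$ be the supremum over $m$ of the Hausdorff codimension of the law of $(h_2-h_1,\dots,h_m-h_1)$, for independent weights $h_i$. Exact inversion is possible if $\gamma(\FF)>d+1$ and impossible if $\gamma(\FF)<d+1$ (Theorem \ref{thm_threshold}), and both cases occur when $\gamma(\FF)=d+1$. If $\FF$ has a local dimension almost everywhere, the criterion is that this dimension be less than one on a set of positive mass. For instance, with Cantor distributed weights in the plane, eleven generators known up to $G$ can almost surely be located exactly, and ten cannot. There are also weight measures for which exact inversion is possible in $\RR^2$ but not in $\RR^3$.

The tools come from geometric measure theory. The main one is the tangent field of a planar null set, due to Alberti, Cs\"ornyei and Preiss \cite{ACP} and closely related to Alberti's rank-one theorem \cite{Alberti}. Our observation is that the slope of such a field is twice the location of a generator. The nearest analogues of our results concern projections of measures. Bara\'nski, Gutman and \'Spiewak \cite{BGS} showed that typical projections of a measure of small dimension are injective on a set of full measure. Tasso \cite{Tasso} obtained the same conclusion whenever the projected measures are singular, also for transversal families of maps. There the map is drawn from a family and is known to the observer, and its inverse depends on the measure. Here there is a single map, the variables which provide genericity are themselves the unknowns, and the rule in Theorem \ref{thm_class} is the same for all weights. Our impossibility proof adapts the energy method for projections \cite{Kaufman,Mattila}.

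Section \ref{sec_prelim} fixes the notation and describes what is seen through a window. Section \ref{sec_class} treats general Laguerre tessellations, and section \ref{sec_dichotomy} contains the dichotomy. The threshold is derived in section \ref{sec_threshold} and illustrated in section \ref{sec_examples}. Section \ref{sec_conclusion} discusses limitations, and three technical proofs are postponed to section \ref{sec_proofs}.

\section{Preliminaries}\label{sec_prelim}
We write $\nu_k$ for Lebesgue measure on $\RR^k$ and $B(x,r)$ for an open ball. The word null refers to Lebesgue measure unless another measure is named. Hausdorff measure and dimension are denoted by $\mathcal{H}^s$ and $\dim_H$. The dimension of a probability measure $\mu$ on $\RR^k$ is
\begin{equation}\label{eq_dim}
\dim\mu:=\inf\{\dim_H A: A\text{ Borel},\ \mu(A)>0\}=\essinf_{y\sim\mu}\ \liminf_{r\downarrow0}\frac{\log\mu(B(y,r))}{\log r},
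\end{equation}
see Chapter 10 of \cite{Falconer} for the equality.

\subsection{Laguerre tessellations and their overparameterization}
Let $\YY=\RR^d\times\RR$. A point $p=(x,h)\in\YY$ has location $x$ and weight $h$, and its power at $y\in\RR^d$ is $\pow(y,p)=\Vert y-x\Vert^2+h$. For a configuration $\varphi\subset\YY$ let $\pi_\varphi(y)=\inf_{p\in\varphi}\pow(y,p)$. The cell of $p\in\varphi$ is $\{y:\pow(y,p)=\pi_\varphi(y)\}$.

The group $G$ of \cite{Meyron,JJV} consists of the maps
\[
g_{\lambda,c,z}(x,h)=\left(\lambda x+c,\ \lambda h+P_{\lambda,c}(x)+z\right),\qquad P_{\lambda,c}(x)=-\lambda(\lambda-1)\Vert x\Vert^2-2\lambda\langle x,c\rangle,
\]
with $\lambda>0$, $c\in\RR^d$ and $z\in\RR$. The lift of $p$ is $\hat p=(x,\Vert x\Vert^2+h)$. Lifting is a diffeomorphism which preserves Lebesgue measure, and it turns $g_{\lambda,c,z}$ into $\hat p\mapsto\lambda\hat p+(c,z+\Vert c\Vert^2)$. So $G$ is the group of translations and positive homotheties of $\RR^{d+1}$. It preserves cells because
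\begin{equation}\label{eq_power}
\pow(y,p_j)-\pow(y,p_i)=\left\langle(-2y,1),\ \hat p_j-\hat p_i\right\rangle.
\end{equation}
The shift $T_v(x,h)=(x+v,h)$ is affine in lifted coordinates. Hence $T_vGT_v^{-1}=G$.

We write a tuple $p=(p_1,\dots,p_m)\in\YY^m$ also as $(\bx,\bh)$, with $\bx=(x_1,\dots,x_m)$ and $\bh=(h_1,\dots,h_m)$. Maps of $\YY$ act on tuples entrywise. A subset of $\YY^m$, or a function on it, is called \emph{invariant} if it is unchanged by all $g\in G$. An invariant function can be evaluated by an observer who knows $p$ only up to $G$.

\subsection{Observation through a window}
Let $\FF$ be a non-zero measure on $(0,\infty)$ with $\FF((0,z])<\infty$ for all $z$, and let $\eta$ be a Poisson process with intensity measure $\Lambda=\nu_d\times\FF$. Almost surely, no three locations are collinear and the non-empty cells are full-dimensional polytopes which form a locally finite, face-to-face and normal tessellation, see \cite{LZ,GW} and section 2.2 of \cite{JJV}. Normality means that each $k$-face lies in exactly $d-k+1$ cells. The set of points with a non-empty cell is denoted by $\eta^*$. A tuple of a point process always means a tuple of distinct points. By the multivariate Mecke equation (Theorem 4.4 in \cite{LP}), the expected number of tuples of $\eta$ in a Borel set $B\subset\YY^m$ is $\Lambda^m(B)$.

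A \emph{window} is a non-empty, bounded, open and convex set $W\subset\RR^d$. Let $L_W(\varphi)$ be the collection of those intersections of $W$ with a cell of $\varphi$ which have interior points. The observation is $L_W(\eta)$, and a \emph{rule} is a measurable function of it. Let $\eta_W$ be the finite set of points of $\eta$ whose cells meet $W$. Then $L_W(\eta)=L_W(\eta_W)$. Let $V_m\subset\YY^m$ be the set of tuples in which each entry has strictly smaller power than all other entries at some point of $W$. This set is open, and it is invariant by (\ref{eq_power}).

\begin{lemma}\label{lem_window}
Let $W$ be a window.
\begin{enumerate}
\item For a Borel set $B\subset\YY^m$, the event that some ordering of $\eta_W$ belongs to $B$ has positive probability if and only if $\Lambda^m(B\cap V_m)>0$.
\item Let $O_{W,t}$ be the event $\{\sup_W\pi_\eta\leq t\}$. This event, and on it the set $\eta_W$, are determined by the points located within distance $\sqrt t$ of $W$. Moreover, $\PP(O_{W,t})\to1$ as $t\to\infty$.
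\end{enumerate}
\end{lemma}

\begin{proof}
Let $R(p)$ be the set of points of $\RR^d\times(0,\infty)$ whose power is smaller than $\pi_p$ somewhere in $W$. It is bounded and contains no entry of $p$. Almost surely, a tuple $p$ of $\eta$ is an ordering of $\eta_W$ if and only if $p\in V_m$ and $\eta(R(p))=0$. By the Mecke equation, the expected number of orderings of $\eta_W$ in $B$ is
\[
\int_{B\cap V_m}e^{-\Lambda(R(p))}\,\Lambda^m(\mathrm{d}p).
\]
The integrand is positive, which proves the first statement. For the second, a point located farther than $\sqrt t$ from $W$ has power larger than $t$ on all of $W$. Finally, $\pi_\eta$ is bounded on $W$ by the power of any point of $\eta$.
\end{proof}

Near the boundary of a window the visible facets need not determine the generators up to $G$. The next lemma is a local version of Theorem 2 in \cite{JJV}, proved by the same argument.

\begin{lemma}\label{lem_rigid}
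Let $U\subset W$ be windows. From $L_W(\eta)$ one can decide whether all cells meeting $U$ are contained in $W$. If they are, one can almost surely compute from $L_W(\eta)$, without using $\FF$, a configuration of the form $g(\eta_U)$ with $g\in G$.
\end{lemma}

\begin{proof}
A cell $C$ meeting $W$ is contained in $W$ if and only if $C\cap W$ is compact. If the cells $C_i$ and $C_j$ share a facet which meets $W$, then by (\ref{eq_power}) this facet and the side on which $C_i$ lies determine the direction of $\hat p_j-\hat p_i$. Let $C_i\subset W$, and suppose that its facets shared with $C_j$ and $C_k$ meet in a $(d-2)$-face. By normality, $C_j$ and $C_k$ share a facet containing this face. So we know the directions of all sides of the non-degenerate triangle $\hat p_i\hat p_j\hat p_k$, and hence the ratio $\Vert\hat p_j-\hat p_i\Vert/\Vert\hat p_k-\hat p_i\Vert$.

Any two facets of a polytope are joined by a chain of such steps. Any two cells meeting $U$ are joined by a chain of cells meeting $U$ in which consecutive cells share a facet. After choosing one length and one lifted point arbitrarily, we can therefore compute all lifted points of $\eta_U$ up to a common translation and a common positive factor.
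\end{proof}

\section{Inversion on negligible classes of Laguerre tessellations}\label{sec_class}
This section is deterministic. Suppose that $m$ generators are known up to $G$, and that they turn out to satisfy an invariant condition which almost no configuration satisfies. We show that this is enough to locate them.

\begin{definition}
A \emph{negligible class} is a $\sigma$-compact, invariant null set $S\subset\YY^m$, for some $m\in\NN$.
\end{definition}

The idea is as follows. If a generator moves while its weight is kept fixed, its lift moves on a paraboloid with slope $2x$. Homotheties and translations preserve slopes, so it suffices to find this slope from the transformed configuration. The next lemma says that a null set prescribes the slope of every smooth graph at almost every point where the graph meets it. It is a version with parameters of the tangent field of \cite{ACP}. We prove it in section \ref{sec_proofs}, using the covering argument of that paper.

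\begin{lemma}\label{lem_tangent}
Let $Z\subset\RR^n\times\RR^{d+1}$ be $\sigma$-compact, with sections $Z_w\subset\RR^{d+1}$, $w\in\RR^n$. There is a Borel map $\tau:Z\to\RR^d$ with the following property. If $Z_w$ is null and $f\in C^1(\RR^d)$, then
\[
\tau(w,u,f(u))=\nabla f(u)\quad\text{for almost all }u\in\RR^d\text{ with }(u,f(u))\in Z_w.
\]
\end{lemma}

\begin{theorem}\label{thm_class}
Let $S\subset\YY^m$ be a negligible class. There is an invariant Borel map $\Phi:S\to(\RR^d)^m$ such that for every $\bh\in\RR^m$,
\[
\Phi(\bx,\bh)=\bx\quad\text{for almost all }\bx\text{ with }(\bx,\bh)\in S.
\]
\end{theorem}

\begin{proof}
We ignore tuples in which two locations coincide, and set all maps below equal to a constant where they are not otherwise defined.

\emph{Step 1: reduction to null sections.} Let $S_m\subset(\RR^{d+1})^m$ be the lift of $S$. For $k=m,\dots,2$ define
\[
S_{k-1}=\left\{w\in(\RR^{d+1})^{k-1}:\nu_{d+1}((S_k)_w)>0\right\}.
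\]
Each $S_k$ is invariant, and null by Fubini's theorem. Each $S_k$ is also $\sigma$-compact. Indeed, for compact $K$ the function $w\mapsto\nu_{d+1}(K_w)$ is upper semicontinuous with bounded support, so the sets on which it is at least $1/j$ are compact. Since $G$ acts transitively on $\RR^{d+1}$, the set $S_1$ is empty.

For $p\in S$ let $k(p)$ be the least $k$ with $(\hat p_1,\dots,\hat p_k)\in S_k$. This is an invariant Borel function and $k(p)\geq2$. In fact, for fixed $\bh$ we have $k(p)\geq 3$ for almost all $\bx$ with $p\in S$. To see this, note that $S_2$ is of the form $\{\hat p_2-\hat p_1\in\Gamma\}$ for a null set $\Gamma\subset\RR^{d+1}$. With $y=x_2-x_1$,
\[
\hat p_2-\hat p_1=\left(y,\ 2\langle x_1,y\rangle+\Vert y\Vert^2+h_2-h_1\right).
\]
For almost all $y\neq0$ the section $\Gamma_y\subset\RR$ is null, and then so is the set of $x_1$ for which the last coordinate lies in $\Gamma_y$.

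\emph{Step 2: one location.} Let $\ell=\Vert x_2-x_1\Vert$ and $q_i=(\hat p_i-\hat p_1)/\ell$. The $q_i$ are invariant functions of $p$. If $k=k(p)$, then by invariance $(q_1,\dots,q_k)\in S_k$ and $(q_1,\dots,q_{k-1})\notin S_{k-1}$. Let $\tau_k$ be the map of Lemma \ref{lem_tangent} for $Z=S_k$, and set
\[
\xi(p)=\tfrac12\,\tau_{k}(q_1,\dots,q_{k}),\qquad k=k(p).
\]
Fix $\bh$ and $k\geq3$, and fix $x_1,\dots,x_{k-1}$ such that $w=(q_1,\dots,q_{k-1})\notin S_{k-1}$. Then $(S_k)_w$ is null. As $x_k$ varies we have $q_k=(u,f(u))$, where
\[
u=\frac{x_k-x_1}{\ell},\qquad f(u)=\frac{\Vert x_1+\ell u\Vert^2+h_k-\Vert x_1\Vert^2-h_1}{\ell},\qquad\nabla f(u)=2x_k.
\]
By Lemma \ref{lem_tangent}, $\tau_k(w,q_k)=2x_k$ for almost all $x_k$ with $(w,q_k)\in S_k$. Fubini's theorem and Step 1 now give $\xi(p)=x_{k(p)}$ for almost all $\bx$ with $p\in S$.

\emph{Step 3: all locations.} For each $i$, apply the first two steps after exchanging entries $1$ and $i$ in $S$ and in $p$. This gives invariant Borel maps $k_i:S\to\{1,\dots,m\}\setminus\{i\}$ and $\xi_i:S\to\RR^d$ such that $\xi_i(p)=x_{k_i(p)}$, for all $\bh$ and almost all $\bx$ with $p\in S$. Let $i=k_1(p)$ and $j=k_i(p)$, so that $j\neq i$, and define
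\[
\Phi_l(p)=\xi_1(p)+\Vert\xi_i(p)-\xi_1(p)\Vert\,\frac{x_l-x_i}{\Vert x_j-x_i\Vert},\qquad l=1,\dots,m.
\]
The last fraction is invariant, and hence so is $\Phi$. Whenever $\xi_1(p)=x_i$ and $\xi_i(p)=x_j$ we have $\Phi_l(p)=x_l$ for all $l$.
\end{proof}

\begin{remark}\label{rem_two}
Given $g_{\lambda,c,z}(\varphi)$ and the true, distinct locations of two of its points, we can solve for $\lambda$ and $c$. Applying $g_{\lambda,c,0}^{-1}$ then returns all of $\varphi$, with $z/\lambda$ added to every weight. As in \cite{JJV} we do not try to find this constant, since shifting $\FF$ does not change the law of the tessellation.
\end{remark}

\begin{remark}
Theorem \ref{thm_class} involves no independence. If the $m$-th factorial moment measure of a point process is absolutely continuous with respect to $\nu_{dm}\times\sigma$ for some $\sigma$-finite measure $\sigma$ on $\RR^m$, then almost surely $\Phi$ is correct on all its tuples in $S$.
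\end{remark}

\section{A dichotomy for Poisson-Laguerre tessellations}\label{sec_dichotomy}
We return to the Poisson process $\eta$. As a reference, let $\eta_0$ be the Poisson process whose weight measure is Lebesgue measure on $(0,\infty)$. The next theorem shows that a very weak form of exact inversion implies a very strong one. The rules in its statement may depend on $\FF$.

\begin{theorem}[Exact inversion]\label{thm_dichotomy}
Let $d\geq2$ and let $\FF$ be as in section \ref{sec_prelim}. The following are equivalent.
\begin{enumerate}
\item For some window $W$ and some rule $\phi$, with positive probability $\phi(L_W(\eta))$ is the location of a point of $\eta_W$.
\item For some window $W$, the law of $L_W(\eta)$ is not absolutely continuous with respect to the law of $L_W(\eta_0)$.
\item Some negligible class contains a tuple of $\eta^*$ with positive probability.
\item There are constants $\alpha_1,\alpha_2>0$ and, for each $r>0$, a rule based on $L_{B(0,2r)}(\eta)$ with the following properties. Almost surely, it either abstains or returns $\eta_{B(0,r)}$, the weights up to a common additive constant. It abstains with probability at most $\alpha_1\exp(-\alpha_2r^d)$.
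\end{enumerate}
\end{theorem}

\begin{definition}
We call $\FF$ \emph{exactly invertible in $\RR^d$} if these conditions hold.
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm_dichotomy}]
It is clear that 4 implies 1. We show that 3 implies 4 and 2, and that each of 2 and 1 implies 3.

\emph{3 implies 4.} Let $S\subset\YY^m$ be as in 3. It is non-empty, so $m\geq2$. Since $T_vGT_v^{-1}=G$, the set $S^*=\bigcup_{v\in\ZZ^d}T_vS$ is a negligible class. Let $\Phi$ be its map from Theorem \ref{thm_class}. The tuples in $S^*$ on which $\Phi$ is wrong form a $\Lambda^m$-null set, so almost surely none of them is a tuple of $\eta$.

The rule first checks that all cells meeting $B(0,r)$ are contained in $B(0,2r)$, and computes a configuration $g(\eta_{B(0,r)})$ by Lemma \ref{lem_rigid}. It then checks that some tuple of this configuration lies in $S^*$. If either check fails it abstains. Otherwise it applies $\Phi$ to the first such tuple in lexicographic order. By invariance this gives the true locations of the tuple, and Remark \ref{rem_two} gives $\eta_{B(0,r)}$.

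Consider the first check. Choose $z$ with $\FF((0,z])>0$, and cover $B(0,2r)$ by balls of radius $r/8$ whose number depends only on $d$. Except with probability exponentially small in $r^d$, each of them contains the location of a point with weight at most $z$. For large $r$ we then have $\pi_\eta\leq r^2/16+z\leq r^2/4$ on $B(0,2r)$. So every point of $B(0,2r)$ is within distance $r/2$ of the generator of any cell containing it, and each cell meets $B(0,2r)$ in a set of diameter at most $r$. By convexity, a cell meeting $B(0,r)$ is then contained in $B(0,2r)$.

Consider the second check. By 3 there are a window $W$ and $t>0$ such that, with positive probability, $O_{W,t}$ occurs and $\eta_W$ has a tuple in $S$. By Lemma \ref{lem_window}, the translates of this event by vectors $v\in N\ZZ^d$ are independent if $N\in\NN$ is large. For large $r$, the number of such $v$ with $W+v\subset B(0,r)$ is at least a positive constant times $r^d$. If one of these events occurs, $\eta_{B(0,r)}$ has a tuple in $S^*$. This proves the bound for large $r$, and small $r$ are covered by increasing $\alpha_1$.

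\emph{3 implies 2.} Apply the same rule to $\eta_0$. Since $S^*$ is null, it almost surely contains no tuple of $\eta_0$, so the rule almost surely abstains. For $\eta$ and large $r$, it abstains with probability less than one.

For the remaining implications, it suffices to find an invariant null Borel set $B\subset\YY^m$ which contains a tuple of $\eta^*$ with positive probability. Indeed, the expected number of tuples of $\eta^*$ in a set defines a measure dominated by $\Lambda^m$, which is therefore inner regular. So it charges a compact $K\subset B$, and $GK\subset B$ is a negligible class.

\emph{2 implies 3.} Let $\mathcal{E}$ be a measurable set with $\PP(L_W(\eta_0)\in\mathcal{E})=0<\PP(L_W(\eta)\in\mathcal{E})$. The sets $B_m=\{p\in V_m:L_W(p)\in\mathcal{E}\}$ are invariant. By Lemma \ref{lem_window} applied to $\eta_0$, the part of $B_m$ on which all weights are positive is null. Adding a constant to all weights is an element of $G$, so $B_m$ is null. For some $m$, an ordering of $\eta_W$ lies in $B_m$ with positive probability.

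\emph{1 implies 3.} Choose $m$ and $t$ such that with positive probability $O_{W,t}$ occurs, $\eta_W$ has $m$ points and $\phi$ returns the location of one of them. Take $\Vert v\Vert>\operatorname{diam}(W)+2\sqrt t$. By Lemma \ref{lem_window}, this event and its translate by $v$ are independent, and if both occur then $\eta_W$ and $\eta_{W+v}$ are disjoint. The functions
\[
\psi(p)=\phi(L_W(p)),\qquad\psi'(p)=v+\psi(T_{-v}p)
\]
on $\YY^m$ are invariant. If both events occur, there are orderings $p$ of $\eta_W$ and $p'$ of $\eta_{W+v}$ with $\psi(p)=x_1$ and $\psi'(p')=x_1'$. Then $(p,p')$ lies in the invariant Borel set
\[
B=\left\{(p,p')\in\YY^{2m}:x_1'-x_1\text{ is a real multiple of }\psi'(p')-\psi(p)\right\}.
\]
The map $g_{1,c,0}$ preserves Lebesgue measure and $\psi'$, and adds $c$ to $x_1'$. For fixed $(p,p')$, the vectors $c$ with $(p,g_{1,c,0}\,p')\in B$ thus lie on a line, which is null because $d\geq2$. Integrating over $c\in[0,1]^d$ and using Fubini's theorem shows that $B$ is null.
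\end{proof}

\section{A dimension threshold for exact inversion}\label{sec_threshold}
We now look for a criterion in terms of $\FF$. Only differences of weights can matter, so we define
\[
D\bh=(h_2-h_1,\dots,h_m-h_1)\in\RR^{m-1}.
\]
Let $\tilde\FF$ be a probability measure with the same null sets as $\FF$, and let $\mu_m$ be the law of $D\bh$ under $\tilde\FF^m$. Set $\gamma_1=0$ and
\[
\gamma_m=m-1-\dim\mu_m\quad(m\geq2),\qquad\gamma(\FF)=\sup_m\gamma_m.
\]
These numbers do not depend on the choice of $\tilde\FF$. They are non-decreasing in $m$, because $\dim_H(A\times\RR)=\dim_HA+1$. One may think of $\gamma_m$ as the number of constraints on $m$ weights, to be compared with the $d+1$ unknowns $(\lambda,c)$. The next two propositions make this precise.

\begin{proposition}\label{prop_possible}
Let $m>d+2$ and let $A\subset\RR^{m-1}$ be compact with $\mathcal{H}^{m-d-2}(A)=0$. Then $S_A=G\{p\in\YY^m:D\bh\in A\}$ is a negligible class. If $\mu_m(A)>0$, then $S_A$ contains a tuple of $\eta^*$ with positive probability.
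\end{proposition}

\begin{proof}
The parameter $z$ can be absorbed into $h_1$. So $S_A$ is the image, under a smooth map, of the $\sigma$-compact set of all $(\lambda,c,\bx,h_1,D\bh)$ with $\lambda>0$ and $D\bh\in A$. This set lies in $\RR^{k}\times A$ with $k=dm+d+2$, and therefore has $\mathcal{H}^{k+m-d-2}$-measure zero. Since $k+m-d-2=m(d+1)$, its image is null.

If $\mu_m(A)>0$, choose $z$ such that $\FF^m$ charges the set of $\bh\in(0,z]^m$ with $D\bh\in A$. If the locations have pairwise distances larger than $\sqrt z$, then $p_i$ has strictly the smallest power at $x_i$. Hence $\Lambda^m(S_A\cap V_m)>0$ for a large window, and Lemma \ref{lem_window} applies.
\end{proof}

\begin{proposition}\label{prop_impossible}
Let $d\geq2$ and let $\sigma$ be a probability measure on $\RR^m$. Write $\Theta(\bh,r)=\sigma(\{\bh':\Vert D\bh'-D\bh\Vert\leq r\})$, with $\Theta=1$ if $m=1$. Suppose that
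\begin{equation}\label{eq_energy}
\int_0^1\Theta(\bh,r)\,r^{d+1-m}\,\mathrm{d}r<\infty\quad\text{for $\sigma$-almost all }\bh.
\end{equation}
Then for every invariant Borel map $\psi:\YY^m\to\RR^d$, the set $\{p:\psi(p)=x_1\}$ is $(\nu_{dm}\times\sigma)$-null.
\end{proposition}

Proposition \ref{prop_impossible} is proved in section \ref{sec_proofs}.

\begin{theorem}\label{thm_threshold}
Let $d\geq2$ and $m\in\NN$.
\begin{enumerate}
\item If $\gamma_m>d+1$, then condition 3 of Theorem \ref{thm_dichotomy} holds for a negligible class in $\YY^m$.
\item If $\gamma_m<d+1$, then for every window $W$ and every rule $\phi$, the probability that $\eta_W$ has at most $m$ points and $\phi(L_W(\eta))$ is the location of one of them is zero.
\end{enumerate}
In particular, $\FF$ is exactly invertible in $\RR^d$ if $\gamma(\FF)>d+1$, and it is not if $\gamma(\FF)<d+1$.
\end{theorem}

\begin{proof}
In the first case $\mu_m$ charges a Borel set of dimension less than $m-d-2$, and hence a compact one. Now apply Proposition \ref{prop_possible}.

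In the second case we may, by monotonicity of $\gamma_m$, consider only the event that $\eta_W$ has exactly $m$ points. The measure $\sigma=\tilde\FF^m$ satisfies (\ref{eq_energy}). This is trivial for $m=1$. For $m\geq2$ choose $t$ with $m-d-2<t<\dim\mu_m$. Then by (\ref{eq_dim}), for almost all $\bh$ we have $\Theta(\bh,r)\leq r^t$ for all small $r$. Proposition \ref{prop_impossible} with $\psi(p)=\phi(L_W(p))$ shows that $\{\psi(p)=x_1\}$ is $\Lambda^m$-null. By Lemma \ref{lem_window}, almost surely no ordering of $\eta_W$ lies in this set.
\end{proof}

For measures which scale regularly, $\gamma(\FF)$ is zero or infinite, and the answer does not depend on $d$.

\begin{corollary}\label{cor_dimension}
Let $d\geq2$.
\begin{enumerate}
\item If $\FF$ charges a compact set of lower box dimension less than one, it is exactly invertible.
\item If $\FF$ charges no set of Hausdorff dimension less than one, it is not exactly invertible.
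\item Suppose that $s(h)=\lim_{r\downarrow0}\log\FF(B(h,r))/\log r$ exists for $\FF$-almost all $h$. Then $\FF$ is exactly invertible if and only if $\FF(\{h:s(h)<1\})>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $K$ has lower box dimension $s<1$, then $\dim_HD(K^m)\leq ms$. So $\gamma_m\geq m(1-s)-1\to\infty$, which proves 1. In the situation of 2, (\ref{eq_dim}) gives $\dim\tilde\FF^{m-1}=m-1$. As $\mu_m$ is a mixture of translates of $\tilde\FF^{m-1}$, all $\gamma_m$ vanish.

For 3, if $s(h)\geq1$ almost everywhere, then 2 applies, by (\ref{eq_dim}) on bounded intervals. Otherwise there are $s<1$, $r_0>0$ and a compact set $K$ of positive mass such that $\FF(B(h,r))\geq r^s$ for all $h\in K$ and $r\leq r_0$. A family of disjoint balls of radius $r$ centered in $K$ then has $O(r^{-s})$ members, so 1 applies.
\end{proof}

Singular measures of dimension one are covered by the second statement. So singularity of $\FF$ is not sufficient for exact inversion.

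\section{Examples}\label{sec_examples}

\begin{example}[Atoms]
If $\FF$ has an atom, Proposition \ref{prop_possible} applies with $m=d+3$ and $A=\{0\}$, and the rule can be made explicit. Let $(u_i,b_i)$ be the lifts of the transformed generators $g_{\lambda,c,z}(p_i)$. Search for $d+3$ of them on a common surface $b=\alpha\Vert u\Vert^2+\langle\beta,u\rangle+\beta_0$. Almost surely, if such points are found, then for all generators
\[
x_i=\alpha u_i+\beta/2.
\]
Indeed, if $d+3$ points lie on such a surface, the matrix with rows $(1,x_i,\Vert x_i\Vert^2,h_i)$ is singular. If $h_i\neq h_j$ for some $i,j$, its determinant is a non-zero polynomial in $\bx$, as one sees by taking $x_i=x_j$ and the other locations generic. So almost surely the $d+3$ weights are equal. Conversely, points with equal weights and generic locations lie on exactly one such surface, and it has $\alpha=1/\lambda$ and $\beta=-2c/\lambda$. This rule does not use $\FF$. Of the two models simulated in \cite{JJV}, the one with three weight values is thus exactly invertible. The one with uniform weights is not, by Corollary \ref{cor_dimension}.
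\end{example}

\begin{example}[Cantor weights]
Let $\FF$ be the law of $1+2\sum_{k\geq1}\eps_k3^{-k}$, with independent fair bits $\eps_k$. Let $K$ be its support and $s=\log2/\log3$. The measure $\mu_m$ is self-similar under maps $y\mapsto(y+2e)/3$ with $e\in\{-1,0,1\}^{m-1}$, which satisfy the open set condition. The digit $e=0$ has probability $2^{1-m}$, and $2^m-2$ other digits have probability $2^{-m}$ each. The dimension of such a measure is the entropy of a digit divided by $\log 3$, see \cite{Falconer}. Hence
\[
\gamma_m=m-1-(m-2^{1-m})s,\qquad\gamma_{10}\approx2.69,\quad\gamma_{11}\approx3.06,\quad\gamma_{13}\approx3.80,\quad\gamma_{14}\approx4.17.
\]
Let $d=2$. By Proposition \ref{prop_impossible}, no invariant function of ten generators locates one of them with positive probability. On the other hand $\dim_HD(K^{11})\leq11s<7$. By Proposition \ref{prop_possible} and Theorem \ref{thm_class}, almost surely any eleven generators which are known up to $G$ can be located exactly. For $d=3$, in the same way, fourteen generators suffice and thirteen do not.
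\end{example}

\begin{example}[Some knowledge of $\FF$ is needed]
Attach independent uniform variables $U_w\in[0,1]$ to the finite binary words $w$. Given $U$, let $\FF_U$ be the law of $1+\sum_{n\geq1}2^{-n^2}U_{\eps_1\dots\eps_n}$, with independent fair bits $\eps_k$. Its support is covered by $2^n$ intervals of length $2^{-n^2}$, so every $\FF_U$ is exactly invertible. However, $\EE(\FF_U^m)$ has a density, because $m$ distinct bit sequences have distinct prefixes of some common length.

For any window and rule, the set $\{p\in\YY^m:\phi(L_W(p))=x_1\}$ is null, since for each $p$ only one $c$ puts $g_{1,c,0}\,p$ in it. Hence, for almost all $U$, the rule almost surely fails under $\FF_U$. So no countable family of rules serves all exactly invertible weight measures.
\end{example}

Finally, we show that Theorem \ref{thm_threshold} cannot be reduced to a statement about the dimension of $\FF$, and that $\gamma(\FF)$ does not decide the critical case. The construction is given in section \ref{sec_proofs}.

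\begin{proposition}\label{prop_critical}
For each $J\in\NN$ there are probability measures $\FF_J^+$ and $\FF_J^-$ on $[1,2]$, concentrated on sets of Hausdorff dimension at most $1/2$, with $\gamma(\FF_J^\pm)=(J-1)/2$. If $d\geq 2$ and $J=2d+3$, so that $\gamma(\FF_J^\pm)=d+1$, then $\FF_J^+$ is exactly invertible in $\RR^d$ and $\FF_J^-$ is not.
\end{proposition}

In particular, $\FF_1^+$ has dimension at most $1/2$ and is not exactly invertible for any $d\geq2$. The measure $\FF_8^+$ has $\gamma=7/2$, so it is exactly invertible in $\RR^2$ but not in $\RR^3$.

\section{Concluding remarks}\label{sec_conclusion}
For $d\geq2$, a bounded part of a Poisson-Laguerre tessellation can reveal its generators exactly if and only if it can reveal with certainty that the weight measure is not Lebesgue measure. Theorem \ref{thm_dichotomy} states this for every $\FF$ considered here. The explicit criterion of Theorem \ref{thm_threshold} leaves out the value $\gamma(\FF)=d+1$. There, Propositions \ref{prop_possible} and \ref{prop_impossible} give a sufficient condition for each behavior, but we have no explicit condition which is both necessary and sufficient.

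The results concern the information contained in exactly observed cells. The rule of Theorem \ref{thm_class} is a Borel map, and we make no claim about its computational cost or its stability under measurement error. It would be interesting to know how much of the gain over least-squares inversion survives when the facets are observed with a small error.

\section{Additional proofs}\label{sec_proofs}
In this section $C$ denotes a finite constant which may change from line to line.

\begin{proof}[Proof of Lemma \ref{lem_tangent}]
If $Z$ is the union of compact sets $Z^1,Z^2,\dots$, we may use at each point the map of the first $Z^j$ containing it. So let $Z$ be compact. To construct the $i$-th component of $\tau$, regard the other coordinates of $u$ as further parameters. If $Z_w$ is null, then so is the planar section for almost all values of these coordinates. By Fubini's theorem it is therefore enough to treat functions $f$ of one variable.

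Let $E\subset\RR^2$ be a compact null set. We first construct a Borel set $E^+$ such that for every $f\in C^1(\RR)$ and almost all $u$ with $(u,f(u))\in E$,
\begin{equation}\label{eq_sign}
f'(u)>0\ \Rightarrow\ (u,f(u))\in E^+,\qquad f'(u)<0\ \Rightarrow\ (u,f(u))\notin E^+.
\end{equation}
Let $Q_n$ be the set of $(i,j)\in\ZZ^2$ for which the square $2^{-n}([i,i+1]\times[j,j+1])$ meets $E$, and let $N_n$ be its size. Since $E$ is compact and null, $4^{-n}N_n\to0$. Order $\ZZ^2$ coordinatewise. Remove chains with more than $\sqrt{N_n}$ elements from $Q_n$ as long as this is possible. At most $\sqrt{N_n}$ chains are removed. Grouping the remaining elements by the length of the longest remaining chain which ends in them splits them into at most $\sqrt{N_n}$ antichains. Let $E_n^+$ and $E_n^-$ be the unions of the squares in the chains and in the antichains, respectively. Together they cover $E$.

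Let $I$ be an interval on which $f'\geq\eps$, where $0<\eps\leq1$. If $u,u'\in I$ and $u'-u>2^{1-n}/\eps$, then any square containing $(u',f(u'))$ has both indices strictly larger than any square containing $(u,f(u))$. So these squares do not belong to a common antichain, and therefore
\[
\nu_1(\{u\in I:(u,f(u))\in E_n^-\})\leq2^{1-n}\sqrt{N_n}/\eps.
\]
If instead $f'\leq-\eps$ on $I$, such squares are incomparable, and the same bound holds for $E_n^+$. Let $n_k$ be the least $n\geq k$ with $2^{-n}\sqrt{N_n}\leq2^{-k}$, and set $E^+=\limsup_kE_{n_k}^+$. By the Borel-Cantelli lemma, for almost all $u\in I$ the point $(u,f(u))$ lies in only finitely many $E_{n_k}^-$ in the first case, and in only finitely many $E_{n_k}^+$ in the second. Countably many such intervals cover $\{f'\neq0\}$, which proves (\ref{eq_sign}).

For $s\in\mathbb{Q}$ let $E_s=\{(u,b-su):(u,b)\in E\}$, and define
\[
\tau_E(u,b)=\sup\{s\in\mathbb{Q}:(u,b-su)\in(E_s)^+\},
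\]
replacing infinite values by zero. Apply (\ref{eq_sign}) to $E_s$ and $u\mapsto f(u)-su$ for all $s\in\mathbb{Q}$. This gives $\tau_E(u,f(u))=f'(u)$ for almost all $u$ with $(u,f(u))\in E$.

Finally, set $\tau(w,u,b)=\tau_{Z_w}(u,b)$ if $Z_w$ is null, and zero otherwise. The set of $w$ for which a given square meets $(Z_w)_s$ is closed, so the sets $Q_n$ and the numbers $n_k$ are Borel functions of $w$. If we fix one splitting into chains and antichains for each finite subset of $\ZZ^2$, then $\tau$ is Borel.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_impossible}]
Suppose that the set has positive measure. Then it has a compact subset $K$ of positive measure on which the integral in (\ref{eq_energy}) is bounded. Let $\rho$ be the restriction of $\nu_{dm}\times\sigma$ to $K$, and choose $R$ such that all locations in $K$ lie in $B(0,R)$. Let $\Theta(r)$ be the integral of $\Theta(\bh,r)$ with respect to $\sigma$ over the weight vectors occurring in $K$. This function is non-decreasing and bounded, and
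\begin{equation}\label{eq_theta}
\int_0^a\Theta(r)r^{d+1-m}\,\mathrm{d}r<\infty\ \text{ for all }a>0,\qquad\Theta(r)=o(r^{m-d-2})\ \text{ as }r\downarrow0.
\end{equation}
The second statement follows from the first by integrating over $[r,2r]$.

Equip $G$ with the measure $\mathrm{d}g=\mathrm{d}\lambda\,\mathrm{d}c\,\mathrm{d}z$. Let $H_0\subset G$ be a compact set of positive measure and $H=H_0^{-1}H_0$. We derive contradictory bounds, as $\eps\downarrow0$, for
\[
I(\eps)=\int_H\rho^2\left(\{(p,p'):\Vert gp-p'\Vert\leq\eps\}\right)\mathrm{d}g.
\]

\emph{Lower bound.} The measure $\bar\rho=\int_{H_0}\rho\circ g^{-1}\,\mathrm{d}g$ is non-zero and has bounded support. Partition the support into at most $C\eps^{-m(d+1)}$ sets of diameter at most $\eps$. By the Cauchy-Schwarz inequality,
\[
\eps^{m(d+1)}\leq C\bar\rho^2(\{\Vert q-q'\Vert\leq\eps\})=C\int_{H_0}\int_{H_0}\rho^2(\{\Vert g_1p-g_2p'\Vert\leq\eps\})\,\mathrm{d}g_1\mathrm{d}g_2.
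\]
The maps $g_2^{-1}$ are uniformly Lipschitz on bounded sets, and the substitution $g=g_2^{-1}g_1$ has Jacobian bounded away from zero. So the right-hand side is at most $CI(C\eps)$. Hence
\begin{equation}\label{eq_lower}
\liminf_{\eps\downarrow0}\eps^{-m(d+1)}I(\eps)>0.
\end{equation}

\emph{Use of $\psi$.} Let $\omega(\eps)$ be the supremum of $\Vert(\lambda-1)x_1+c\Vert$ over all $g=g_{\lambda,c,z}\in H$ and $p,p'\in K$ with $\Vert gp-p'\Vert\leq\eps$. If $gp=p'$, then $x_1=\psi(p)=\psi(p')=x_1'=\lambda x_1+c$. By compactness, $\omega(\eps)\to0$. Consequently
\[
v_\eps(\lambda,c):=\nu_d\left(\{x\in B(0,R):\Vert(\lambda-1)x+c\Vert\leq\omega(\eps)\}\right)
\]
is bounded, and tends to zero for every $(\lambda,c)\neq(1,0)$.

\emph{A volume estimate.} Write $r=|\lambda-1|+\Vert c\Vert$. We claim that uniformly in $g\in H$ with $r>0$ and in $y\in\RR$,
\begin{equation}\label{eq_sublevel}
\nu_d\left(\{x\in B(0,R):|P_{\lambda,c}(x)-y|\leq\eps\}\right)\leq C\min(1,\eps/r).
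\end{equation}
We have $P_{\lambda,c}(x)=\alpha\Vert x\Vert^2+\langle\beta,x\rangle$ with $|\alpha|+\Vert\beta\Vert\geq\lambda r$. If $\Vert\beta\Vert\geq4R|\alpha|$, the derivative in the direction of $\beta$ is at least $\Vert\beta\Vert/2\geq r/C$ on $B(0,R)$, and (\ref{eq_sublevel}) follows from Fubini's theorem. Otherwise $|\alpha|\geq r/C$, and up to a constant $P_{\lambda,c}(x)$ equals $\alpha\Vert x-x_0\Vert^2$ with $\Vert x_0\Vert\leq2R$. Then $\Vert x-x_0\Vert^2$ is confined to a subinterval of $[0,9R^2]$ of length at most $2\eps/|\alpha|$. Since $d\geq2$, the function $t\mapsto t^{d/2}$ is Lipschitz on $[0,9R^2]$, and (\ref{eq_sublevel}) follows again.

\emph{Upper bound.} Let $g\in H$ and $p,p'\in K$ with $\Vert gp-p'\Vert\leq\eps$. Then $\Vert(\lambda-1)x_1+c\Vert\leq\omega(\eps)$, and for all $i$,
\begin{equation}\label{eq_constraints}
\Vert x_i'-\lambda x_i-c\Vert\leq\eps,\qquad|h_i'-\lambda h_i-P_{\lambda,c}(x_i)-z|\leq\eps.
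\end{equation}
Since $|(\lambda-1)h_i|+|P_{\lambda,c}(x_i)|\leq Cr$, we also have $\Vert D\bh'-D\bh\Vert\leq C(r+\eps)$.

Fix $(\lambda,c)$ and integrate in the following order. The integral over $\bx'$ contributes at most $C\eps^{md}$. The integrals over $x_2,\dots,x_m$ contribute at most $C\min(1,\eps/r)^{m-1}$, by (\ref{eq_sublevel}). The integral over $z$ contributes at most $2\eps$, by (\ref{eq_constraints}) with $i=1$. The integral over $x_1$ contributes at most $v_\eps(\lambda,c)$, and the one over $(\bh,\bh')$ at most $\Theta(C(r+\eps))$. Let $a$ bound $r$ on $H$. Splitting the integral over $(\lambda,c)\in\RR^{d+1}$ at $r=\eps$, we obtain
\[
\eps^{-m(d+1)}I(\eps)\leq C\eps^{d+2-m}\Theta(C\eps)+C\int_{\{r\leq a\}}r^{1-m}\,\Theta(Cr)\,v_\eps(\lambda,c)\,\mathrm{d}\lambda\,\mathrm{d}c.
\]
By (\ref{eq_theta}) the first term tends to zero, and $r^{1-m}\Theta(Cr)$ is integrable over $\{r\leq a\}$. So the second term tends to zero by dominated convergence. This contradicts (\ref{eq_lower}).
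\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_critical}]
We randomize the familiar device of setting long blocks of digits to zero. For $n\geq2$ let $k_n=(n!)^2$ and $e_n=(2\pm1/n)k_n$. Block $n$ consists of the integers $k$ with $k_n<k\leq e_n$, and the blocks are disjoint. Freeze each block $n$ independently with probability $n^{-1/J}$. Let $\eps_k=0$ for $k$ in a frozen block, and let the other $\eps_k$ be independent fair bits. Define $\FF_J^\pm$ as the law of $1+\sum_{k\geq1}\eps_k2^{-k}$.

\emph{Lower bound for $\gamma$.} If block $n$ is frozen, the weight is within $2^{-e_n}$ of $2^{-k_n}\ZZ$. This happens infinitely often, and $\sum_n2^{k_n-te_n}<\infty$ for $t>1/2$. So $\FF_J^\pm$ is concentrated on a set of dimension at most $1/2$.

Let $J\geq2$ and take $J$ independent weights. Block $n$ is frozen in all of them with probability $1/n$, so almost surely this happens for infinitely many $n$. For such $n$, the vector $D\bh$ lies in a fixed union of at most $C2^{(J-1)k_n}$ cubes of side $2^{1-e_n}$. The limit superior $A$ of these unions carries $\mu_J$, and $\mathcal{H}^t(A)=0$ whenever $\sum_n2^{(J-1)k_n-te_n}<\infty$. This holds for all $t>(J-1)/2$, so $\gamma_J\geq(J-1)/2$. For $J=1$ this bound is trivial. For the sign $+$ and $J\geq2$, the series also converges at $t=(J-1)/2$. If $J=2d+3$, this value equals $J-d-2$. Proposition \ref{prop_possible}, applied to a compact subset of $A$ of positive mass, shows that $\FF_J^+$ is then exactly invertible in $\RR^d$.

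\emph{Upper bound for $\gamma$.} Take $m\geq2$ independent weights, and let $\sigma$ be their conditional law given which blocks are frozen. Since $\sum_nn^{-(J+1)/J}<\infty$, almost surely block $n$ is frozen in at most $J$ of them for all large $n$. Let $k_n<k\leq k_{n+1}$ for such an $n\geq3$. Choose an index $i$ for which block $n$ is frozen, or any index if there is none. Given $h_i'$, the condition $\Vert D\bh'-D\bh\Vert\leq2^{-k}$ confines each other $h_j'$ to an interval of length $2^{2-k}$. Hence $\Theta(\bh,2^{-k})\leq C2^{-(m-1)k+N}$, where $N$ is the total number of frozen digits among the first $k$ digits of these $m-1$ weights. At most $J-1$ of them have block $n$ frozen, so
\[
N\leq(J-1)\left(\min(k,e_n)-k_n\right)+me_{n-1}.
\]
Now $\min(k,e_n)-k_n\leq k(1-k_n/e_n)\leq k\left(\frac12\pm\frac1{4n}\right)$ and $e_{n-1}\leq3k/n^2$. Therefore
\begin{equation}\label{eq_frozen}
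\log_2\Theta(\bh,2^{-k})\leq C-k\left(m-1-\frac{J-1}{2}\mp\frac{J-1}{4n}-\frac{3m}{n^2}\right).
\end{equation}
By (\ref{eq_dim}), the law of $D\bh$ under $\sigma$ charges no set of dimension less than $m-1-(J-1)/2$. The same then holds for the mixture $\mu_m$, so $\gamma_m\leq(J-1)/2$.

Finally take the sign $-$ and $J=2d+3$. For large $k$, (\ref{eq_frozen}) and $n\leq\sqrt k$ give
\[
2^{k(m-d-2)}\Theta(\bh,2^{-k})\leq C2^{-k/n}\leq C2^{-\sqrt k}.
\]
This is summable, so $\sigma$ satisfies (\ref{eq_energy}). Apply Proposition \ref{prop_impossible} and average over the frozen blocks. It follows that $\{\psi(p)=x_1\}$ is $\Lambda^m$-null for every invariant Borel map $\psi$. For $m=1$ this holds as well, since (\ref{eq_energy}) is then trivial. By Lemma \ref{lem_window}, condition 1 of Theorem \ref{thm_dichotomy} fails for $\FF_J^-$.
\end{proof}

\end{document}
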